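# A Univariate Characterization of Multivariate Normality through Mahalanobis Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahalanobis distances are commonly used to turn the hypothesis of $m$-variate normality into a univariate hypothesis, but the usual chi-square reduction is not an equivalence. We give one that is. From two sample Mahalanobis distances among $m+2$ observations, we form a real statistic $R$ that has a folded Cauchy law under normality. No other density, in any dimension, produces this law, and no smaller sample can serve. This follows from an affine invariant analogue of Hardy's uncertainty principle: the characteristic function of $\log R$ decays fastest exactly for normal laws. We also prove that Wilks' beta law for a single distance characterizes normality if it holds for infinitely many sample sizes. The first characterization gives a Dirichlet process test that is consistent against every non-normal density.

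**Keywords:** Characterization, Dirichlet process, Mahalanobis distance, Multivariate normality, Relative belief ratio, Uncertainty principle.

## 1 Introduction

Much of multivariate analysis rests on the normal model. Given independent observations $Y_1,\dots,Y_n$ from a law $F$ on $\mathbb R^m$, one therefore wishes to assess the hypothesis $\mathcal H_0$ that $F$ is nonsingular normal. Mahalanobis distances are attractive here because they remove the unknown parameters and leave a one-dimensional problem. We ask whether such a reduction can be exact.

Healy [7] proposed plotting the squared distances against chi-square quantiles, and Wilks [14] derived their exact law under normality. Tokdar and Martin [13] built a Bayesian test from Dirichlet process mixtures on $\mathbb R^m$. Al-Labadi, Fazeli Asl and Saberi [1] instead placed a Dirichlet process prior on the law of the squared distance. They treated its agreement with $\chi^2_m$ as equivalent to $\mathcal H_0$. This is not so, as the example in Section 3 shows.

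Exact reductions belong to the theory of characterizations. For $m=1$, Zinger [15] and Zinger and Linnik [16] characterized normality by the uniformity of the whole vector of studentized residuals, for $n\ge6$. Fairweather [4] based a multivariate test on a characterization involving matrices formed from $4(m+1)$ observations. Scalar statistics are more delicate. Laha [8] showed that a Cauchy law for the quotient of two observations does not imply normality. Ruben [11] and Bondesson [2] obtained univariate characterizations from the sample variance and Student's statistic by using more than one sample size.

Our main result is that one explicit real statistic of $m+2$ observations suffices in every dimension, although its law is a function of one variable and the unknown density is a function of $m$. Even a one-sided bound on a characteristic function is enough. The statement resembles Hardy's theorem [6], by which a function that has critical Gaussian decay together with its Fourier transform, up to polynomial factors, is a polynomial times a Gaussian. Here no location, covariance matrix or tail condition is prescribed. A second result shows that the statistic of [1] also characterizes normality once its limiting law is replaced by its finite-sample laws.

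Section 2 fixes the Bayesian notation, and Section 3 introduces the distances and the statistic $R$. The characterizations appear in Section 4 and the test in Section 5. Section 6 concludes. The longer proofs are in the appendices.

## 2 Relative belief and the Dirichlet process

Let $P\sim DP(a,G)$ be a Dirichlet process with continuous base cdf $G$. Given $b$ observations with empirical cdf $\widehat G_b$, the posterior is $DP(a+b,H_b)$, where $H_b=(aG+b\widehat G_b)/(a+b)$. The Anderson–Darling distance is
$$d_{AD}(P,G)=\int\frac{(P-G)^2}{G(1-G)}\,dG .$$
Following Evans [3] and [1], evidence about $P=G$ is measured by the relative belief ratio
$$RB(\varepsilon)=\frac{\Pi(d_{AD}(P,G)\le\varepsilon\mid\text{data})}{\Pi(d_{AD}(P,G)\le\varepsilon)} .$$
Values above one support the hypothesis, and values below one count against it.

## 3 Measuring the distance

### 3.1 Mahalanobis distance

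Let $S$ be the sample covariance matrix, $D_i^2=(Y_i-\bar Y)^TS^{-1}(Y_i-\bar Y)$ and $X_i=(1,Y_i)\in\mathbb R^{m+1}$. The standard formula for the diagonal of the hat matrix is
$$X_i^T\Big(\sum_{l=1}^nX_lX_l^T\Big)^{-1}X_i=\frac1n+\frac{D_i^2}{n-1}.\tag{1}$$
Under $\mathcal H_0$, Wilks' law is
$$\frac{nD_1^2}{(n-1)^2}\sim\operatorname{beta}\Big(\frac m2,\frac{n-m-1}2\Big).\tag{2}$$

Let $f_0$ be the standard normal density, and consider the density
$$f_0(y)\Big\{1+\tfrac14\sin y_1-\tfrac18e^{3/2}\sin2y_1\Big\}.$$
It has mean zero. The perturbation is odd, so its covariance is $I$ and $|Y|^2\sim\chi^2_m$. For this non-normal law, the empirical distribution of the $D_i^2$ converges to $\chi_m^2$, just as under $\mathcal H_0$.

### 3.2 A ratio statistic

Suppose that $F$ has a density, and take $n=m+2$. Define
$$R=\Big(\frac{d_*-D_2^2}{d_*-D_1^2}\Big)^{1/2},\qquad d_*=\frac{(m+1)^2}{m+2},\qquad\gamma=\arccos\frac1{m+1}.$$
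Up to sign, there is one unit vector $v\in\mathbb R^n$ with $\sum v_iX_i=0$. The hat matrix is $I-vv^T$, so (1) gives $v_i^2=(d_*-D_i^2)/(m+1)$. Let $H$ be the hyperplane through $Y_3,\dots,Y_n$. An affine function $\ell$ vanishing on $H$ satisfies $v_1\ell(Y_1)+v_2\ell(Y_2)=0$. Hence
$$R=\Big|\frac{v_2}{v_1}\Big|=\frac{\operatorname{dist}(Y_1,H)}{\operatorname{dist}(Y_2,H)}.\tag{3}$$
In particular, $R$ is affine invariant. Part (i) of the next lemma reflects the known uniformity of $\pm v$ for normal samples; see [5].

**Lemma 1.** *(i) If $F$ is normal, then $R$ has the cdf*
$$G_m(r)=\frac1\pi\Big(\arctan\frac{r-\cos\gamma}{\sin\gamma}+\arctan\frac{r+\cos\gamma}{\sin\gamma}\Big),\qquad r\ge0 .$$
*(ii) If the density of $F$ is a normal density times a polynomial of degree $d$, then for some $C>0$,*
$$|ER^{i\xi}|\sim C|\xi|^{(m+2)d/2}e^{-\gamma|\xi|}\qquad(|\xi|\to\infty).$$

**Proof.** See Appendix A. ∎

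Write $H_{\theta,x}=\{y:\theta\cdot y=x\}$ for $|\theta|=1$. For an integrable $p\ge0$, put $p_\theta(x)=\int_{H_{\theta,x}}p$ and
$$\Omega_p(\theta,x)=c_m\int_{H_{\theta,x}^m}\Delta(y_1,\dots,y_m)\prod_{i=1}^mp(y_i)\,dy_i,$$
where $\Delta$ is the $(m-1)$-dimensional volume of the simplex with these vertices. For $m=1$, integration means evaluation and $\Delta=1$.

The Blaschke–Petkantschin formula [12, Theorem 7.2.7] says that, for a suitable $c_m$, the randomly oriented hyperplane through $m$ independent points with density $f$ has density $\Omega_f$ with respect to $d\theta\,dx$.

**Lemma 2.** *If $0\le p\le K$ and $p_\theta(x)<\infty$, then $\Omega_p(\theta,x)\ge cK^{-1}p_\theta(x)^{m+1}$, where $c>0$ depends only on $m$.*

**Proof.** We may assume $m\ge2$ and $p_\theta(x)>0$. Draw $m+1$ independent points in $H_{\theta,x}$ with density $p/p_\theta(x)$. With probability at least $1/(m+1)$, the first $m$ span a largest simplex. The barycentric coordinates of the last point then lie in $[-1,1]$, which confines it to a set of volume at most $2^{m-1}(m-1)!\,\Delta$. Therefore $E\Delta\ge c\,p_\theta(x)/K$. Now use $\Omega_p=c_mp_\theta^mE\Delta$. ∎

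## 4 Characterizations of multivariate normality

The main theorem rests on a fact about entire functions.

**Lemma 3.** *Put $\omega=e^{i(\pi-\gamma)}$ and $q=2/(m(m+1))$. Let $\Psi$ be entire of order at most $\pi/(2\gamma)$, with nonnegative Taylor coefficients and $\Psi(0)=1$. If*
$$W(r)=\Psi(\omega r)\Psi(\bar\omega r)\Psi(qr)^m$$
*grows at most polynomially as $r\to+\infty$, then $\Psi$ has finitely many zeros.*

**Proof.** See Appendix B. ∎

**Theorem 4.** *Let $F$ have a density $f$ on $\mathbb R^m$, and let $N\ge0$. Then*
$$ER^{i\xi}=O\big(|\xi|^Ne^{-\gamma|\xi|}\big)\qquad(|\xi|\to\infty)\tag{4}$$
*if and only if $f$ is almost everywhere a normal density times a polynomial of degree at most $2N/(m+2)$.*

**Proof.** See Appendix C. ∎

The idea is that the two distances in (3) are independent and identically distributed given $H$. Thus $ER^{i\xi}$ is an average of squared moduli, and no cancellation between directions is possible. Its decay forces almost every one-dimensional projection of $F$ to satisfy the growth condition in Lemma 3.

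**Corollary 5.** *A law with a density on $\mathbb R^m$ is normal if and only if $R$ has cdf $G_m$.*

**Proof.** By Lemma 1, the cdf $G_m$ gives (4) with $N=0$. Apply Theorem 4. The converse is Lemma 1(i). ∎

The sample size is optimal. Any two affinely independent ordered samples of the same size $n\le m+1$ are affinely equivalent. Every affine invariant statistic of such a sample is therefore almost surely constant.

For a single distance, we need neither a density nor a moment assumption.

**Theorem 6.** *Let $F$ give zero mass to every hyperplane. If (2) holds for infinitely many $n$, then $F$ is normal.*

**Proof.** See Appendix D. ∎

## 5 A consistent Bayesian nonparametric test

Corollary 5 allows the univariate procedure of [1] to be applied with an exact null distribution.

**Algorithm A** (*Relative belief test based on $R$*).

1. Form $b=\lfloor n/(m+2)\rfloor$ disjoint blocks of $m+2$ observations.
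2. Compute $R$ within each block.
3. Update the prior $DP(a,G_m)$ with these $b$ values, and report $RB(\varepsilon_b)$.

Let $\pi_0(\varepsilon)=\Pi(d_{AD}(P,G_m)\le\varepsilon)$.

**Corollary 7.** *Fix $a>0$. There are sequences $\varepsilon_b\to0$ with $b\varepsilon_b\to\infty$ and $b\pi_0(\varepsilon_b)\to\infty$. For every such sequence, $RB(\varepsilon_b)\to\infty$ in probability under $\mathcal H_0$, and $RB(\varepsilon_b)\to0$ in probability under every non-normal density.*

**Proof.** See Appendix E. ∎

## 6 Conclusion

Among laws with a density, multivariate normality is equivalent to a simple univariate hypothesis about Mahalanobis distances, at the smallest possible sample size. This yields a relative belief test that is consistent under the null and under all such alternatives. We have not studied its finite-sample power. We also leave open whether Corollary 5 extends to singular laws, and whether finitely many sample sizes suffice in Theorem 6 when $m\ge2$.

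## Appendix A. Proof of Lemma 1

By affine invariance, assume $f=uf_0$. Since $u\ge0$, its degree $d$ is even and its leading homogeneous part $u_d$ is nonnegative. Let $\mathbf Y$ be the $n\times m$ data matrix, and let $E_0$ denote expectation under $f_0$. Dot products of complex vectors are bilinear.

The projections $\bar e_1,\bar e_2$ of the first two coordinate vectors onto $\mathbf 1^\perp$ have equal length and meet at angle $\pi-\gamma$. Choose an orthonormal basis $a,a'$ of their span so that they point along $a$ and $-a\cos\gamma-a'\sin\gamma$, respectively. Put $\zeta=(a+ia')/\sqrt2$. No coordinate of $\zeta$ vanishes, since none of $\bar e_1$ does. Define $\psi$ modulo $\pi$ by $\zeta\cdot v=|\zeta\cdot v|e^{i\psi}$. Then
$$r:=-\frac{v_2}{v_1}=\cos\gamma+\sin\gamma\tan\psi,\qquad e^{2i\psi}=-\frac{r-e^{i\gamma}}{r-e^{-i\gamma}}.\tag{5}$$

With $Z=\mathbf Y^T\zeta$, write $Y_i=\bar\zeta_iZ+\zeta_i\bar Z+Y_i'$. Rotating the plane spanned by $a,a'$ through an angle $t$ preserves the standard normal law of $\mathbf Y$. It multiplies $Z$ by $e^{it}$, adds $t$ to $\psi$ and fixes the $Y_i'$. Thus $\psi$ is uniform under $f_0$, and (5) proves (i).

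The same rotations show that $E_Fe^{-2ij\psi}=E_0[e^{-2ij\psi}\prod u(Y_i)]$ vanishes for $2j>nd$. For $2j=nd$, it equals
$$\Big(\prod_i\bar\zeta_i^{\,d}\Big)E_0\big[e^{-2ij\psi}u_d(Z)^n\big].$$
Averaging over orthogonal maps of $\mathbb R^m$ replaces $u_d(Z)^n$ by $c(Z\cdot Z)^j$ with $c>0$.

Given $\pm v$, the standard normal law of $\mathbf Y$ is invariant under orthogonal maps fixing $\mathbf 1$ and $v$. Hence, for real $w\perp\mathbf 1$,
$$E_0\big[(\mathbf Y^Tw\cdot\mathbf Y^Tw)^j\mid\pm v\big]=c'\big(w\cdot w-(w\cdot v)^2\big)^j,\qquad c'>0.$$
This polynomial identity extends to $w=\zeta$, where $\zeta\cdot\zeta=0$. So $E_Fe^{-2ij\psi}$ is a nonzero multiple of $E_0|\zeta\cdot v|^{2j}$.

The density of $\psi$ is therefore a trigonometric polynomial in $2\psi$ of exact degree $j=nd/2$. By (5), $r$ has a rational density $h(r)=O(r^{-2})$ whose only poles are $e^{\pm i\gamma}$, each of order $j+1$. The density of $\log R$ is $e^\tau\{h(e^\tau)+h(-e^\tau)\}$. Since $\gamma<\pi/2$, its poles nearest the real axis are $\pm i\gamma$, again of order $j+1$. Shifting the contour in its Fourier integral proves (ii).

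## Appendix B. Proof of Lemma 3

We use Mellin transforms of canonical products, as in classical proofs of the $\cos\pi\rho$ theorem. The standard facts about entire functions used here and below are in [9].

Put $\sigma_0=\pi/(2\gamma)\in(1,3/2]$ and $\mathcal E(w)=(1-w)e^w$. Hadamard's theorem gives $\Psi(w)=e^{\lambda w}\prod_j\mathcal E(w/w_j)$, where the zeros $w_j$ have convergence exponent $\tau\le\sigma_0$. Since $\omega+\bar\omega+mq=0$, all exponential factors cancel in $W$.

If $\tau<1/2$, then $W$ has order less than $1/2$ and polynomial growth on a ray. By the Phragmén–Lindelöf theorem it is a polynomial, which proves the lemma. We now suppose $\tau\ge1/2$ and derive a contradiction.

**Step 1: a kernel.** Define
$$K(w)=\log|\mathcal E(\omega w)\mathcal E(\bar\omega w)|+\begin{cases}m\log|\mathcal E(qw)|,&\tau<\sigma_0,\\ m\log^+|qw|,&\tau=\sigma_0,\end{cases}$$
and put $k(r)=\sum_jK(r/w_j)$.

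In the first case, $k=\log W$ and $K(w)=O(\log|w|)$ at infinity. In the second, $K(w)=O(|w|)$ at infinity, and Jensen's formula with $\max_{|w|=r}|\Psi|=\Psi(r)$ gives $k(r)\le\log W(r)+Cr$. In both cases, $K$ and $k$ vanish to second order at zero. Thus, for small $\varepsilon>0$,
$$\int_0^\infty k^+(r)\,r^{-\tau+\varepsilon-1}dr<\infty.\tag{6}$$

**Step 2: positivity.** We claim that
$$I(\psi)=\int_0^\infty K(re^{i\psi})r^{-\tau-1}dr$$
has a positive minimum. By symmetry, take $0\le\psi\le\pi$. For $0\le\vartheta\le2\pi$ and $0<\tau<1$,
$$\int_0^\infty\log|1-re^{i\vartheta}|\,r^{-\tau-1}dr=\frac{\pi\cos\tau(\pi-\vartheta)}{\tau\sin\pi\tau}.$$
For $1<\tau<2$, the same formula holds with $\mathcal E(re^{i\vartheta})$ in place of $1-re^{i\vartheta}$. For $\tau<\sigma_0$ and $\tau\ne1$, it follows that
$$\frac{\tau\sin\pi\tau}{\pi}I(\psi)=\begin{cases}2\cos\tau\gamma\cos\tau\psi+mq^\tau\cos\tau(\pi-\psi),&\psi\le\pi-\gamma,\\ A(\tau)\cos\tau(\pi-\psi),&\psi\ge\pi-\gamma,\end{cases}\tag{7}$$
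where $A(\tau)=2\cos\tau(\pi-\gamma)+mq^\tau$. At $\psi=0$, the right side is
$$A_0(\tau)=2\cos\tau\gamma+mq^\tau\cos\pi\tau .$$

We check that $A$ and $A_0$ have the sign of $1-\tau$, with simple zeros at $1$. Since $\tau(\pi-\gamma)<\pi$ and $q\le1$, we have $A'<0$. Also $A(1)=A_0(1)=0$.

On $[1/2,1]$, $A_0$ is at least $2\cos\tau\gamma-mq^\tau$. This concave function vanishes at $1$, and its value at $1/2$ is
$$\sqrt{2(m+2)/(m+1)}-\sqrt{2m/(m+1)}>0.$$
So $A_0(\tau)\ge c(1-\tau)$ there.

Now let $\tau=1+s<\sigma_0$ with $s>0$. If $m=1$, then $A_0=\cos x\,(4\cos^2x-1)<0$, where $x=\pi\tau/3$. If $m\ge2$, concavity of the cosine and $q^s\ge1+s\log q$ give
$$\frac{A_0(\tau)}{2\cos\gamma}=\frac{\cos\tau\gamma}{\cos\gamma}-q^s\cos\pi s\le-s\Big\{\gamma\sqrt{m(m+2)}-2-\log\frac{m(m+1)}2\Big\}.$$
At $m=2$, the expression in braces exceeds $0.3$. When $m$ increases by one, its first term increases by more than $1$ and its logarithm by at most $\log2$. Thus $A_0(\tau)<0$.

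Consequently, $I>0$ at $0$ and on $[\pi-\gamma,\pi]$. On the remaining interval, which is shorter than $\pi/\tau$, it solves $I''+\tau^2I=0$ and so is positive too. Because the zeros at $1$ are simple, the same reasoning applies in the limit $\tau=1$.

Finally, let $\tau=\sigma_0$. The first term of $K$ contributes (7) with $mq^\tau$ deleted. Its contribution to $I$ is nonnegative, because $\cos\tau\gamma=0$, $\cos\tau(\pi-\gamma)<0$ and $\sin\pi\tau<0$. The second term contributes $mq^\tau/\tau^2>0$. This proves the claim.

**Step 3: lowering the exponent.** Let
$$\chi_T(r)=\min(r^{-\tau+\varepsilon},\,T^{2\varepsilon}r^{-\tau-\varepsilon}).$$
For every $\varrho>0$, the ratio $\chi_T(\varrho r)/\chi_T(\varrho)$ lies between $r^{-\tau}e^{-\varepsilon|\log r|}$ and $r^{-\tau}e^{\varepsilon|\log r|}$. The logarithmic singularities of $K$ are uniformly integrable along rays. Steps 1 and 2 therefore give, for small $\varepsilon$ and all $T>0$, $w\ne0$,
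$$\int_0^\infty K(r/w)\chi_T(r)\frac{dr}r\ge c\chi_T(|w|),\qquad\int_0^\infty|K(r/w)|\chi_T(r)\frac{dr}r\le C\chi_T(|w|).$$
Since $\sum|w_j|^{-\tau-\varepsilon}<\infty$, we may sum over the zeros under the integral. By (6), $\sum\chi_T(|w_j|)$ is bounded in $T$. Letting $T\to\infty$ yields $\sum|w_j|^{-\tau+\varepsilon}<\infty$, contrary to the definition of $\tau$.

## Appendix C. Proof of Theorem 4

By Lemma 1(ii), it suffices to show that (4) makes $f$ a polynomial times a normal density. Let $\phi$ be the characteristic function of $F$. Put $\phi_\theta(t)=\phi(t\theta)$, $\Omega=\Omega_f$ and
$$\alpha=\gamma/2,\qquad\mathcal S=\{t\ne0:|\arg t|<\alpha\},\qquad\delta(t)=\alpha-|\arg t|.$$

**Step 1: continuation to a sector.** Let $\Phi_{\theta,x}(\xi)=E|\theta\cdot Y-x|^{i\xi}$. Conditioning on $H$ in (3) gives
$$ER^{i\xi}=\iint|\Phi_{\theta,x}(\xi)|^2\,\Omega(\theta,x)\,dx\,d\theta.$$
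Define
$$B(\theta,x)=1+\int\frac{|\Phi_{\theta,x}(\xi)|^2e^{\gamma|\xi|}}{(1+|\xi|)^{N+2}}\,d\xi,\qquad B_\theta=\int B(\theta,x)\Omega(\theta,x)\,dx.$$
By (4), $\int B_\theta\,d\theta<\infty$. Call $\theta$ *good* if $B_\theta<\infty$, and call $x$ good for $\theta$ if $B(\theta,x)<\infty$.

Apply Lemma 2 to the restriction of $\min(f,1)$ to a large ball. Its marginals are uniformly bounded, have uniformly bounded supports and have the same positive mass. Hence there are sets $J_\theta\subset\mathbb R$ such that
$$|J_\theta|\ge c,\qquad\Omega(\theta,\cdot)\ge c\ \text{ on }J_\theta,\tag{8}$$
with $c>0$ independent of $\theta$.

Fix a good $\theta$ and a good $x$. For $t>0$, put
$$U_x(t)=E\cos t(\theta\cdot Y-x)=\tfrac12\{\phi_\theta(t)e^{-itx}+\phi_\theta(-t)e^{itx}\}.$$
For $-1<\operatorname{Re}z<0$,
$$\int_0^\infty(\cos s-e^{-s})s^{z-1}ds=\Gamma(z)\{\cos(\pi z/2)-1\}.$$
Letting $\operatorname{Re}z\uparrow0$, we see that $\cos e^\tau-\exp(-e^\tau)$ has the distributional Fourier transform $\kappa(\xi)=\Gamma(-i\xi)\{\cosh(\pi\xi/2)-1\}$, which is bounded. Convolving with the law of $-\log|\theta\cdot Y-x|$ and inverting gives
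$$U_x(t)=Ee^{-t|\theta\cdot Y-x|}+\frac1{2\pi}\int\kappa(\xi)\Phi_{\theta,x}(\xi)t^{i\xi}d\xi.$$
By the Cauchy–Schwarz inequality, $U_x$ extends analytically to $\mathcal S$, with
$$|U_x(t)|^2\le CB(\theta,x)\delta(t)^{-N-3}.$$

For two good points $x,x'$,
$$U_x(t)e^{itx'}-U_{x'}(t)e^{itx}=i\phi_\theta(t)\sin t(x'-x).$$
By (8), we can choose two such pairs with incommensurable differences. Their sines have no common zero in $\mathcal S$. So $\phi_\theta$ extends analytically to $\mathcal S$, and the identity persists there for every good pair.

Write $s=\operatorname{Im}t$. Using $|\sin z|\ge|\sinh\operatorname{Im}z|$, we obtain, whenever $s(x-x')>0$,
$$|\phi_\theta(t)|^2e^{2sx}\big(1-e^{-2s(x-x')}\big)^2\le C\{B(\theta,x)+B(\theta,x')\}\,\delta(t)^{-N-3}.\tag{9}$$
Here $C$ does not depend on $\theta,x,x'$.

**Step 2: the density is bounded.** Choose one point in the leftmost third of $J_\theta$ and one in the rightmost third, both with $B\le CB_\theta$. Let $\bar x$ be their midpoint and $h\ge c$ their distance. Ordering them according to the sign of $s$, we get from (9)
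$$|\phi_\theta(t)|^2\le CB_\theta\frac{e^{-2s\bar x-h|s|}}{(1-e^{-2h|s|})^2},\qquad|\arg t|\le\alpha/2.$$
For $r\ge1$, average the subharmonic function $\log|\phi_\theta|$ over the circle $|t-r|=r\sin(\alpha/2)$. The mean of $s$ is zero, the mean of $|s|$ is proportional to $r$, and the logarithm of the denominator has bounded mean. Thus $|\phi(r\theta)|^2\le CB_\theta e^{-cr}$. After decreasing $c$,
$$\int_{\mathbb R^m}|\phi(y)|e^{c|y|}dy<\infty.\tag{10}$$
We may therefore take $f$ bounded and continuous. Lemma 2 then gives $\Omega(\theta,x)\ge cf_\theta(x)^{m+1}$.

**Step 3: the moment generating function has finite order.** From now on, constants may depend on the good direction $\theta$. Put
$$L_\theta(\eta)=\int e^{\eta x}\Omega(\theta,x)\,dx.$$
Fix a good $x'$ and $h>0$ such that $\Omega(\theta,\cdot)$ has positive mass beyond $x'+h$. For $s\ge1$, integrate (9) against $\Omega$ over $x\ge x'+h$. The omitted part of $L_\theta(2s)$ is at most a constant times the included part. Arguing symmetrically for $s\le-1$ gives
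$$|\phi_\theta(t)|^2L_\theta(2s)\le C\delta(t)^{-N-3},\qquad t\in\mathcal S,\ |s|\ge1.\tag{11}$$
Since $\phi_\theta$ cannot vanish on a horizontal half-line, $L_\theta$ is finite everywhere.

Let $M(y)=Ee^{y\cdot Y}$ and $M_\theta(z)=M(z\theta)$. Hölder's inequality and Step 2 yield
$$M_\theta(\eta)^{m+1}\le C\{L_\theta((m+1)(\eta+1))+L_\theta((m+1)(\eta-1))\}.\tag{12}$$
The good directions span $\mathbb R^m$, so $M$ is entire on $\mathbb C^m$.

Translate $F$ to have mean zero. The preceding steps apply to the translated law, and now $M\ge1$ on $\mathbb R^m$. Also $\Omega(\theta,\cdot)$ has mass on both sides of zero. Hence $L_\theta$ is bounded away from zero, and $L_\theta(\pm r)$ is eventually increasing.

By (11), together with $|\phi_\theta(t)|\le M_\theta(-s)$ for $|s|\le1$, the function $\phi_\theta$ is bounded in each sector $|\arg t|\le\alpha'<\alpha$. A nonzero bounded analytic function in a half-plane has a convergent logarithmic integral. With $\rho=\pi/(2\alpha')$, this says
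$$\int_1^\infty\log|\phi_\theta(re^{\pm i\alpha'})|\,r^{-\rho-1}dr>-\infty.$$
Then (11) and monotonicity give $\log L_\theta(\pm r)=O(r^\rho)$. Letting $\alpha'\uparrow\alpha$ and using (12), we conclude that $M_\theta$ has order at most $\pi/\gamma\le3$.

**Step 4: comparison of $L_\theta$ with $M_\theta$.** Since $\phi$ is Lipschitz, (10) implies $|\phi(y)|\le Ce^{-c|y|}$ with a smaller $c$. Apply the three-lines theorem to $w\mapsto e^{w^2}M(iy+w\eta\theta)$ on $0\le\operatorname{Re}w\le2$. The bounds on the two sides are $Ce^{-c|y|+C\eta^2}$ and $e^4M_\theta(2\eta)$. Hence
$$|M(iy+\eta\theta)|\le Ce^{-c|y|/2+C\eta^4}.$$

Consider the tilted density $p(y)=f(y)e^{\eta\theta\cdot y}/M_\theta(\eta)$. Its characteristic function is bounded both by $1$ and by the last expression. Fourier inversion gives $p\le C(1+|\eta|)^{4m}$. Moreover,
$$\int e^{|x|}p_\theta(x)\,dx\le M_\theta(\eta+1)+M_\theta(\eta-1),$$
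so $p_\theta$ has at least half its mass in an interval of length $C(1+|\eta|)^4$. Lemma 2 and Hölder's inequality now give
$$\frac{L_\theta(m\eta)}{M_\theta(\eta)^m}=\int\Omega_p(\theta,x)\,dx\ge c(1+|\eta|)^{-8m}.\tag{13}$$

**Step 5: the critical rays.** Put $\beta=\pi/2-\alpha$, so that $e^{2i\beta}=\omega$ and $2\cos\beta=m\sqrt q$. For real $r$, define
$$\Theta(r,\psi)=M_\theta(re^{i\psi})M_\theta(re^{-i\psi})M_\theta(-2r\cos\psi/m)^m.$$
For $r>0$, apply (11) and (13) at $t=-ire^{i\psi}$. For $r<0$, use $t=-ire^{-i\psi}$. The range $|s|<1$ is covered by $|M_\theta(z)|\le M_\theta(\operatorname{Re}z)$. We obtain
$$|\Theta(r,\psi)|\le C(1+|r|)^{8m}\varepsilon^{-N-3},\qquad\beta+\varepsilon\le\psi\le\pi/2.$$

As a function of complex $\psi$, $\Theta$ is entire, and it is at most $e^{C(1+r^4)}$ on bounded sets. Under the Joukowski map that takes the unit circle onto $[\beta+\varepsilon,\pi/2]$, the point $\beta$ corresponds to radius $1+O(\sqrt\varepsilon)$. The three-circles theorem gives
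$$|\Theta(r,\beta)|\le C(1+|r|)^{8m}\varepsilon^{-N-3}e^{C\sqrt\varepsilon(1+r^4)}.$$
Taking $\varepsilon=r^{-8}$ for large $|r|$ shows that $\Theta(r,\beta)$ grows at most polynomially.

**Step 6: the form of $M$.** Define $\Psi(z^2)=M_\theta(z)M_\theta(-z)$. The right side is the moment generating function of a symmetric variable, so $\Psi$ has nonnegative coefficients. Its order is at most $\pi/(2\gamma)$, and $W(r^2)=\Theta(r,\beta)\Theta(-r,\beta)$. By Lemma 3, $M_\theta$ has finitely many zeros.

Hadamard's theorem gives $M_\theta=u_\theta e^{Q_\theta}$, with real polynomials satisfying $u_\theta(0)=1$ and $\deg Q_\theta\le3$. Degree three is excluded by $M_\theta\ge1$ on $\mathbb R$.

Consider the entire function on $\mathbb C^m$
$$V(y)=M(e^{i\beta}y)M(e^{-i\beta}y)M(-\sqrt q\,y)^m.$$
Along a good direction, the linear and quadratic exponents cancel, so $V$ restricts to a polynomial. Its degree is bounded on some set of directions of positive measure. All homogeneous Taylor terms of higher degree vanish on that set, and hence vanish identically. Thus $V$ is a polynomial, with $V(0)=1$.

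Therefore $M$ divides a nonzero polynomial in the ring of entire functions. Irreducible algebraic hypersurfaces are also irreducible as analytic sets [10], so $M=ue^Q$ with $u$ a polynomial and $Q$ entire. Normalize by $u(0)=1$ and $Q(0)=0$. Then $Q(z\theta)=Q_\theta(z)$ for every good $\theta$, so $Q$ is a real polynomial of degree at most two. Its quadratic part is positive definite because $\phi$ decays in every direction. By Fourier inversion, $f$ is a polynomial times a normal density.

## Appendix D. Proof of Theorem 6

Comparing moments across sample sizes goes back to the univariate work [2, 11]. The additional ingredient here is that the first discrepancy is a sum of squares.

Take independent $X_0,\dots,X_k$ distributed as $X=(1,Y)$, and put
$$A_k=\frac1k\sum_{i=1}^kX_iX_i^T,\qquad T_k=X_0^TA_k^{-1}X_0.$$
The left side of (1) for observation $0$ equals $T_k/(k+T_k)$. So, for infinitely many $k$, $T_k$ has the same law under $F$ as under $F_0=N_m(0,I)$. The latter law converges to $1+\chi^2_m$.

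We first obtain moments. The matrices $A^{(r)}=E[XX^T1_{\{|X|\le r\}}]$ are invertible for large $r$, and their inverses decrease to a matrix $G\succeq0$. The strong law gives $\limsup T_k\le X_0^TGX_0$ almost surely. Since $G\preceq(A^{(r)})^{-1}$,
$$m+1\le EX^TGX=\lim_r\operatorname{tr}(GA^{(r)})\le\operatorname{rank}G.$$
Thus $G$ is invertible, and $F$ has finite second moments. Normalize so that $EXX^T=I$. Then $T_k\to|X_0|^2$, whence $|Y|^2\sim\chi^2_m$. In particular, $F$ has all moments and is determined by them.

Suppose that $\mu=F-F_0\ne0$. Let $j\ge2$ be least such that $\mu$ has a nonzero moment of order at most $2j$. Write $e_k(F',F'')=E\min(T_k,k)^j$ when $Y_0\sim F'$ and the other observations have law $F''$. Rotation invariance of $F_0$ and equality of the radial laws give
$$e_k(F,F_0)=e_k(F_0,F_0).\tag{14}$$

Put $\Lambda=A_k-I$, and expand $(X_0^T(I+\Lambda)^{-1}X_0)^j$ through degree $2j-1$ in $\Lambda$. On the event $\{\|\Lambda\|\le1/2,\ |X_0|^2\le k/2\}$, the truncation at $k$ is inactive and the remainder is at most $C|X_0|^{2j}\|\Lambda\|^{2j}$. The complement has probability $O(k^{-L})$ for every $L$. Hence the expectation of the Taylor polynomial equals $e_k+O(k^{-j})$.

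The entries of $\Lambda$ are centered. Their joint cumulants of order $l\ge2$ are $k^{1-l}$ times those of the entries of $XX^T$. The moment–cumulant formula therefore compares their moments under $F$ and $F_0$:

- those of order less than $j$ agree;
- those of order $j$ differ by $k^{1-j}\int(xx^T)^{\otimes j}d\mu$, where $x=(1,y)$;
- those of higher order differ by $O(k^{-j})$.

Consequently,
$$e_k(F,F)-e_k(F,F_0)=k^{1-j}\iint\mathcal K(x,x')\,F(dy)\,\mu(dy')+O(k^{-j}),$$
where $\mathcal K$ is the coefficient of $s^j$ in
$$\big(x^T(I+sx'x'^T)^{-1}x\big)^j=\Big(|x|^2-\frac{s(x\cdot x')^2}{1+s|x'|^2}\Big)^j.$$
Explicitly,
$$\mathcal K(x,x')=(-1)^j\sum_{l=1}^j\binom jl\binom{j-1}{l-1}(|x||x'|)^{2(j-l)}(x\cdot x')^{2l}.$$

The integral of $\mathcal K$ against $F_0(dy)$ depends only on $|y'|$, so $\mu$ annihilates it. We may thus replace $F(dy)$ by $\mu(dy)$. The double integral becomes
$$(-1)^j\sum_{l=1}^j\binom jl\binom{j-1}{l-1}\Big\|\int|x|^{2(j-l)}x^{\otimes2l}\,d\mu\Big\|^2.$$
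The term $l=j$ is nonzero, because the entries of $x^{\otimes2j}$ include every monomial in $y$ of degree at most $2j$. With (14), this gives $e_k(F,F)\ne e_k(F_0,F_0)$ for all large $k$, a contradiction.

## Appendix E. Proof of Corollary 7

Transform the block statistics by $G_m$, so that the base law is uniform on $[0,1]$. Since $P$ is almost surely discrete, $\pi_0(\varepsilon)\to0$ as $\varepsilon\to0$.

To see that $\pi_0(\varepsilon)>0$, divide $[0,1]$ into $K$ equal cells. Condition on $|P(i/K)-i/K|\le1/K$ for all $i$, an event of positive probability. The inner cells contribute $O(K^{-2}\log K)$ to $d_{AD}$. On the first cell, $P(t)/P(1/K)$ is independent of the cell masses and has mean $Kt$, so the conditional mean of $P(t)^2$ is at most $4t/K$. This cell, and likewise the last, contributes $O(K^{-2})$ in expectation. Taking $K$ large proves positivity. Any $\varepsilon_b$ that tends to zero slowly enough now meets the stated conditions.

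Under $\mathcal H_0$, averaging over both the data and the posterior gives
$$E(P(t)-t)^2\le t(1-t)\Big\{\frac1{a+b+1}+\frac b{(a+b)^2}\Big\}.$$
Thus $Ed_{AD}\le2/b$. By Markov's inequality, the numerator of $RB(\varepsilon_b)$ tends to one in probability, while its denominator tends to zero.

Under a non-normal density, Corollary 5 shows that the true cdf $P_F$ of the transformed statistic is not uniform. We have $E\int(P-P_F)^2dt=O(1/b)$ and $d_{AD}\ge4\int(P(t)-t)^2dt$. By Markov's inequality, the numerator is $O_P(1/b)$. Hence $RB(\varepsilon_b)=O_P(1/(b\pi_0(\varepsilon_b)))\to0$.

## References

1. Al-Labadi, L., Fazeli Asl, F. and Saberi, Z. (2019). A Bayesian nonparametric test for assessing multivariate normality. arXiv:1904.02415.
2. Bondesson, L. (1983). When is the $t$-statistic $t$-distributed? *Sankhyā A* 45.
3. Evans, M. (2015). *Measuring Statistical Evidence Using Relative Belief.* CRC Press.
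4. Fairweather, W. R. (1973). *A Test for Multivariate Normality Based on a Characterization.* Doctoral dissertation.
5. Frick, F., Newman, A. and Pegden, W. (2024). Youden's demon is Sylvester's problem. arXiv:2407.02589.
6. Hardy, G. H. (1933). A theorem concerning Fourier transforms. *J. London Math. Soc.* 8.
7. Healy, M. J. R. (1968). Multivariate normal plotting. *Applied Statistics* 17.
8. Laha, R. G. (1958). An example of a nonnormal distribution where the quotient follows the Cauchy law. *Proc. Natl. Acad. Sci. USA* 44.
9. Levin, B. Ya. (1996). *Lectures on Entire Functions.* American Mathematical Society.
10. Łojasiewicz, S. (1991). *Introduction to Complex Analytic Geometry.* Birkhäuser.
11. Ruben, H. (1975). A further characterization of normality through the sample variance. *Sankhyā A* 37.
12. Schneider, R. and Weil, W. (2008). *Stochastic and Integral Geometry.* Springer.
13. Tokdar, S. T. and Martin, R. Bayesian test of normality versus a Dirichlet process mixture alternative. arXiv:1108.2883.
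14. Wilks, S. S. (1963). Multivariate statistical outliers. *Sankhyā A* 25.
15. Zinger, A. A. (1956). On a problem of A. N. Kolmogorov. *Vestnik Leningrad. Univ.* 11.
16. Zinger, A. A. and Linnik, Yu. V. (1964). On a characteristic property of the normal law. *Theory Probab. Appl.* 9, 624–626.
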